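# Finitely Many Branches Replace ln D by ln(D/K) in Block Multipath Matching Pursuit on Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper finds the number of measurements that block multipath matching pursuit (BMMP), with an unpruned tree, needs on noiseless Gaussian data. The signal has $D$ blocks of fixed length $d$, of which $K=D^{\theta+o(1)}$ are nonzero, with $0<\theta<1$. The matrix and the nonzero entries are independent Gaussians. For an explicit constant $c_d$ ($c_1\approx0.214$), one branch has the threshold $2c_dK\ln D$. For every $\varepsilon>0$, a number of branches depending only on $\varepsilon,\theta,d$ succeeds with high probability from $(1+\varepsilon)2c_dK\ln(D/K)$ measurements. With $(1-\varepsilon)2c_dK\ln(D/K)$ measurements, any $o(K)$ branches fail.

**Keywords.** Multipath matching pursuit (MMP), Block sparsity, Compressed sensing, Phase transition

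## 1. Introduction

Compressed sensing asks for a sparse vector $\mathbf x$ given

$$\mathbf y=\Phi\mathbf x,\qquad \Phi\in\mathbb R^{M\times N}.\tag{1}$$

Orthogonal matching pursuit (OMP) and its block version BOMP [4] commit to one index per iteration. MMP [2] tries the $L$ best indices, and Zhou and Zhang [1] extended it to blocks. The guarantees in [1–3] use the restricted isometry property, the sharp condition for MMP being $\delta_{K+L}<\sqrt{L/(K+L)}$ [3]. For fixed $L$, Gaussian matrices need at least order $K^2$ rows to meet this condition. It therefore does not explain the Gaussian experiments of [1], where the first few branches help and later ones hardly do.

For a fixed signal and a Gaussian matrix, Tropp and Gilbert [5] proved that OMP needs only $O(K\ln N)$ measurements, and Fletcher and Rangan [6] reduced this to $2K\ln N$. The effect of unequal magnitudes on sequential detection was studied in [7]. Convex decoders have logarithmic factor $\ln(N/K)$; see [8] and, for blocks, [9]. I know of no earlier sharp threshold for $L>1$.

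Since $L$ branches tolerate $L-1$ wrong blocks at the top of the ranking, one might expect the factor $\ln(D/L)$, and so no gain from bounded $L$. We show instead that bounded $L$ comes arbitrarily close to $\ln(D/K)$. The reason is that correct paths which stay apart for a while do not soon meet again. The tree thus contains so many different correct residuals that one path avoids all wrong blocks at once.

Several tools are borrowed. The independence of correct paths from wrong columns is from [5], and the maximal inequality along a path is from [6]. Adding constraints one at a time follows Talagrand's treatment of the perceptron [10]. The exploration argument is of stopping-set type [11], and boosting a second moment bound by concentration goes back to Frieze [12].

Section 2 fixes notation and Section 3 the model. Section 4 states and proves the thresholds. Section 5 compares them with the experiments of [1], and Section 6 concludes.

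## 2. Notations

Let $N=Dd$. The $i$-th blocks are $\Phi[i]$ and $\mathbf x[i]$, the block support is $T$, and $\Phi'$ is the transpose. Norms without a subscript are Euclidean or spectral. Let $\mathbf P^\perp[A]$ project onto the orthogonal complement of the span of $\Phi[A]$, and put $\mathbf r_A=\mathbf P^\perp[A]\mathbf y$.

A *path* is a sequence of distinct blocks $i_0,i_1,\dots$ of $T$. Write $A_u=\{i_0,\dots,i_{u-1}\}$ and $\mathbf r_u=\mathbf r_{A_u}$, so that $\langle \mathbf r_u,\mathbf r_v\rangle=\|\mathbf r_{\max(u,v)}\|^2$. The *score* of $\phi\in\mathbb R^{M\times d}$ at step $u$ is $\|\phi'\mathbf r_u\|$. The *level* $b_u$ is the score of $\Phi[i_u]$. Block $i$ is selected at step $\tau_i$.

Put $\ell=\ln K$. The letters $c,C$ denote positive constants, and "w.h.p." means with probability $1-o(1)$. All $o(1)$ terms are uniform in blocks, steps and paths. Immaterial rounding is ignored.

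We use four standard facts [13, 14].

- A Gaussian matrix with variance $1/M$, $M$ rows and $o(M)$ columns has all singular values $1+o(1)$ w.h.p.
- Lévy's inequality: partial sums $S_k$ of independent symmetric vectors satisfy $P(\max_{k\le n}\|S_k\|>z)\le2P(\|S_n\|>z)$.
- Gaussian isoperimetry: the $z$-neighbourhood of a set of standard Gaussian measure at least $1/2$ has measure at least $1-e^{-z^2/2}$.
- Prékopa's theorem: marginals of log-concave functions are log-concave.

## 3. The algorithm and the model

BMMP [1] starts from the empty set. In each of $K$ iterations it extends every candidate, in turn, by each of the $L$ blocks of highest score. It returns the least squares fit on the final candidate of smallest residual. The case $d=1$ is MMP, and $L=1$ is BOMP.

Fix $d\ge1$, $\theta\in(0,1)$ and $\alpha>0$, and let $D\to\infty$ with

$$K=D^{\theta+o(1)},\qquad M=(\alpha+o(1))K\ln D.\tag{2}$$

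The entries of $\Phi$ are independent $N(0,1/M)$. The signal is independent of $\Phi$, and its entries on $T$, $|T|=K$, are independent $N(0,1)$. Almost surely, every candidate other than $T$ has nonzero residual. So BMMP succeeds exactly when some path of length $K$ always selects one of the $L$ highest scores.

Let $R$ have the $\chi_d$ distribution and define $q$ on $(0,1)$ by $P(R>q(a))=a$. Put

$$Q(a)=\int_a^1q^2,\qquad c_d=\max_{0<a<1}\frac{Q(a)}{q(a)^2}=\max_{z>0}\frac{E[R^2\mathbf 1_{R\le z}]}{z^2}.\tag{3}$$

The ratio $Q/q^2$ tends to zero at both ends of $(0,1)$.

## 4. Perfect reconstruction threshold of BMMP

We begin with two lemmas.

**Lemma 1.** *There is an event $\mathcal E$ of probability $1-o(1)$, determined by $\mathbf x$ and $\Phi[T]$, on which $\|\Phi[T]\|\le2$, $\min_{i\in T}\|\mathbf x[i]\|\ge K^{-2}$, and for all $A\subsetneq T$ and $i\in T\setminus A$,*

$$\begin{gathered}\sum_{j\in T\setminus A}\|\Phi'[j]\mathbf r_A-\mathbf x[j]\|^2=o(K),\qquad \|\mathbf r_A\|^2=(1+o(1))\|\mathbf x[T\setminus A]\|^2,\\ \|\mathbf r_A\|^2-\|\mathbf r_{A\cup i}\|^2=(1+o(1))\|\Phi'[i]\mathbf r_A\|^2,\qquad \sum_{j\in T\setminus A}\|\Phi'[j]\mathbf r_A\|^2=(1+o(1))\|\mathbf r_A\|^2.\end{gathered}\tag{4}$$

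*Fix $a\in(0,1)$, let $L=o(K)$, and let $T_1\subseteq T$ contain all blocks of norm above $q(1-a)/2$. Suppose a path selects one of the $L$ highest scores in $T_1\setminus A_u$ at each step $u<(1-a)K$. On $\mathcal E$, these steps satisfy:*

*(i) $b_u\ge q(a_1)-o(1)$ for $u<a_1K$, for each fixed $a_1\le1-a$;*

*(ii) $\|\mathbf r_u\|^2=KQ(u/K)+o(K)$;*

*(iii) $b_u\le q(u/K)+o(1)$, except at $o(K)$ steps.*

*Proof:* Let $\mathcal E$ also require that $\Phi'[T]\Phi[T]$ has spectrum $1+o(1)$, and that the empirical law of the $\|\mathbf x[i]\|$ converges to $\chi_d$ together with its second moment. The Schur complement $\Phi'[T\setminus A]\mathbf P^\perp[A]\Phi[T\setminus A]$ then has spectrum $1+o(1)$, which gives Eq.(4).

At least $\varepsilon K$ of the $(a_1+\varepsilon)K$ largest blocks remain at step $u<a_1K$. All but $o(K)$ of them have score at least $q(a_1+\varepsilon)-\varepsilon$. This proves (i).

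Summing the third identity of Eq.(4) and using (i) gives the upper bound in (ii). The second identity gives the lower bound. Hence $\sum_{v<u}b_v^2=K\int_0^{u/K}q^2+o(K)$, and (iii) follows from (i). □

**Lemma 2.** *Fix a sequence of residuals along a path and a constant $\vartheta>0$. Let $G\in\mathbb R^{M\times d}$ have independent $N(0,1/M)$ entries. Then*

$$P\big(\|G'\mathbf r_u\|>\vartheta\|\mathbf r_u\|/\sqrt K\big)=D^{-\alpha\vartheta^2/2+o(1)}.\tag{5}$$

*The same upper bound holds for the union of these events over a range in which $\|\mathbf r_u\|$ varies by a bounded factor. It also holds for the event $\max_{v\ge u}\|G'\mathbf r_v\|>\vartheta\|\mathbf r_u\|/\sqrt K$. The upper bounds remain valid for independent centered Gaussian rows of covariance at most $I/M$.*

*Proof:* Eq.(5) is a $\chi^2_d$ tail. Read backwards, $G'\mathbf r_v$ has independent increments, so Lévy's inequality bounds the maximum. For the union, cut the range into boundedly many pieces on which $\|\mathbf r_u\|$ varies by a factor close to one. □

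The main results are as follows.

**Theorem 1.** *In the model of Section 3, let $\alpha>2c_d(1-\theta)$. There is a constant $L_0=L_0(d,\theta,\alpha)$ such that BMMP with any $L\ge L_0$ reconstructs $\mathbf x$ w.h.p.*

**Theorem 2.** *In the same model:*

*(a) If $\alpha<2c_d(1-\theta)$ and $L=o(K)$, BMMP fails w.h.p.*

*(b) If $L=1$, it succeeds w.h.p. for $\alpha>2c_d$ and fails w.h.p. for $\alpha<2c_d$.*

Part (b) is a baseline obtained by the method of [6].

Put $C_1=5/\sqrt\alpha$. For a small constant $a$, let $n=(1-a)K$ and $\mathcal I=[4aK,(1-4a)K]$. Take a path as in Lemma 1 and continue it greedily in $T$ from step $n$. By Lemma 1, we can fix $a$ so that every such path satisfies

$$\frac{\sqrt K\,b_u}{\|\mathbf r_u\|}\ge c_d^{-1/2}-o(1)\quad(u\in\mathcal I),\qquad \frac{\sqrt K\,b_u}{\|\mathbf r_u\|}\ge12\sqrt d\,C_1\quad(u\notin\mathcal I).\tag{6}$$

For $u\ge n$ this uses the last identity of Eq.(4).

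Call $G$ *$\vartheta$-quiet* along a path if $\sqrt K\|G'\mathbf r_u\|/\|\mathbf r_u\|$ is at most $\vartheta$ on $\mathcal I$ and at most $2\sqrt dC_1$ elsewhere. For a fixed path, Lemma 2 gives

$$P(G\text{ is not }\vartheta\text{-quiet})\le D^{-\alpha\vartheta^2/2+o(1)}+D^{-10}.\tag{7}$$

*Proof of Theorem 2:* Apply Lemma 1 near the maximizer in Eq.(3). Every successful path has a step with $b_u\le(c_d^{-1/2}+o(1))\|\mathbf r_u\|/\sqrt K$.

For (a), choose $\vartheta>c_d^{-1/2}$ with $\alpha\vartheta^2/2<1-\theta$. Condition on $\mathbf x$ and $\Phi[T]$. For each $A\subsetneq T$, the number of wrong blocks with score above $\vartheta\|\mathbf r_A\|/\sqrt K$ is binomial with mean at least $K^{1+c}$. It is below $L$ with probability at most $\exp(-K^{1+c}/8)$. A union bound over the $2^K$ sets proves (a).

For $L=1$, the only possible successful path is the greedy path in $T$, which is independent of the wrong blocks. If $\alpha<2c_d$, choose $\vartheta>c_d^{-1/2}$ with $\alpha\vartheta^2/2<1$ and apply Eq.(5) at the step found above. If $\alpha>2c_d$, choose $\vartheta<c_d^{-1/2}$ with $\alpha\vartheta^2/2>1$ and apply Eqs.(6) and (7). □

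The rest of this section proves Theorem 1. A small constant $\eta>0$ is chosen last, and $L=\lceil3/\eta\rceil$. The constants that determine $\eta$ will not depend on $\eta$ or $L$.

### 4.1. A random family of correct paths

Put $\omega=q(1-a)/4$, $T_0=\{i\in T:\omega/2\le\|\mathbf x[i]\|\le\omega\}$ and $T_1=T\setminus T_0$. Condition on an $\mathbf x$ that meets the requirements of $\mathcal E$.

Given $\mathbf y$, the rows of $\Phi[T]$ are independent Gaussians with covariance $(I-\mathbf x\mathbf x'/\|\mathbf x\|^2)/M$. On the coordinates of $T_1$ this is at least $c_0I/M$, where $c_0>0$ is a constant. We may therefore write

$$\Phi[T_1]=\hat\Phi+W,\qquad \Phi[T_0]=G+\frac{(\mathbf z-G\mathbf x[T_0])\,\mathbf x'[T_0]}{\|\mathbf x[T_0]\|^2},\qquad \mathbf z=\mathbf y-\Phi[T_1]\mathbf x[T_1].\tag{8}$$

Here $(\mathbf y,\hat\Phi)$, $W$ and $G$ are independent, and $W,G$ have independent centered Gaussian entries of variances $c_0/M$ and $1/M$. Call $(\mathbf y,\hat\Phi,W)$ the *environment*. Let $\gamma_i$ be the law of $\Phi[i]$ given $(\mathbf y,\hat\Phi)$.

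Divide time into *periods* of $\sigma=2\lfloor K^\eta\rfloor$ steps. Independently for each period and each block of $T_1$, declare the block *exempt* with probability $\sigma^{-2}$. At step $u<n$, select the non-exempt block of $T_1\setminus A_u$ with the highest score. We identify this path with its exemption labels, whose law is $\mu$. We discard the event, of probability $o(1)$, that some period has more than $K/\sigma$ exempt blocks.

From now on, "$i\notin A_u$" means $i\in T_1\setminus A_u$. Let $H_u$ be the highest score among these blocks, and define

$$\mathcal C_i(u)=\{\phi:\|\phi'\mathbf r_v\|\le b_v\text{ at all }v<u\text{ where }i\text{ is not exempt}\},\qquad \lambda_i(u,v)=\ln\frac{\gamma_i(\mathcal C_i(u))}{\gamma_i(\mathcal C_i(v))}.$$

Condition on $\mathbf y$, $\hat\Phi$, the labels, and the indices and columns selected before step $u$. The remaining blocks are then independent, with laws $\gamma_i(\,\cdot\mid\mathcal C_i(u))$.

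Consider steps $t_1<t_2\le n$ with $s=t_2-t_1\ge\sigma/2$. A *detour* is a run of the same selection rule on $[t_1,t_2)$ such that:

- it starts from a set $\tilde A\subset T_1$ with $|\tilde A|=t_1$ and $|\tilde A\setminus A_{t_1}|\le s/\sigma$;
- it uses fewer than $L$ exempt blocks per period, chosen arbitrarily;
- it ends at $A_{t_2}$.

Let $\tilde{\mathcal C}_i$ consist of those $\phi\in\mathcal C_i(t_1)$ whose scores along the detour stay below its levels whenever it does not exempt $i$. Put

$$\Theta=\sum_{i\notin A_{t_2}}\ln\frac{\gamma_i(\mathcal C_i(t_2))\,\gamma_i(\tilde{\mathcal C}_i)}{\gamma_i(\mathcal C_i(t_2)\cap\tilde{\mathcal C}_i)^2}.$$

**Lemma 3.** *Fix $\varepsilon_1>0$. The following hold w.h.p. In (b)–(d), steps lie in $[aK,n)$ and the constants do not depend on $\eta$.*

*(a) In each period, fewer than $L$ exempt blocks ever outrank the selected block. No block is exempt in $L$ consecutive periods.*

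*(b) $\|\Phi[T_1]\|\le2$, both $b_u$ and $H_u$ equal $q(u/K)+o(1)$, $\|\mathbf r_u\|^2\asymp K$, and $\|\mathbf r_u-\mathbf r_v\|^2\asymp|u-v|$.*

*(c) If $u\le v$ and $i\notin A_v$, then $\Phi'[i](\mathbf r_u-\mathbf r_v)$ and $\hat\Phi'[i](\mathbf r_u-\mathbf r_v)$ have norm at most $C\sqrt{(v-u)/K}$.*

*(d) All but $K^{1-c}$ blocks of $T_1$ satisfy $\|\Phi'[i]\mathbf r_u-\mathbf x[i]\|\le\varepsilon_1$ whenever $i\notin A_u$.*

*(e) $\gamma_i(\mathcal C_i(u))\ge K^{-3}$ for $i\notin A_u$. If $v-u\ge\ell^2$, then $\sum_{i\notin A_u}\lambda_i(u,\min(v,\tau_i+1))$ lies between $(v-u)/2$ and $2(v-u)$.*

*(f) At every step, consider any score interval with endpoints in $K^{-1}\mathbb Z\cap[0,K]$. If the conditional mean number of remaining blocks in it is at least $\ell^2$, the actual number is at least half that mean.*

*(g) Every detour has $\Theta\le C_L\ell s/\sigma$.*

*Proof:* (a) Reveal labels in order of score, only as needed. A non-exempt block is selected as soon as it is found. So a period reveals $L$ exempt blocks with probability at most $(2\sigma\cdot\sigma^{-2})^L=O(K^{-3})$. The second claim is a union bound.

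(b)–(d) The run in which $i$ is never eligible agrees with the true run up to $\tau_i$. It is determined by $\mathbf y$, the labels and $\Phi[T_1\setminus i]$. Given these,

$$\Phi[i]=\frac{\mathbf z_i\,\mathbf x'[i]}{\|\mathbf x[T_0\cup i]\|^2}+\Xi,\qquad \mathbf z_i=\Phi[T_0\cup i]\,\mathbf x[T_0\cup i],$$

where $\mathbf z_i$ is known and $\Xi$ has independent centered Gaussian rows of covariance at most $I/M$. On $\mathcal E$ we have $\|\mathbf z_i\|\le C\sqrt K$ and $\langle\mathbf z_i,\mathbf r_u\rangle=(1+o(1))\|\mathbf x[T_0\cup i]\|^2$ for $u\le\tau_i$. W.h.p., simultaneously for all $i$ and $u,v\le\tau_i$, we have $\|\Xi'\mathbf r_u\|\le C$ and $\|\Xi'(\mathbf r_u-\mathbf r_v)\|\le C\|\mathbf r_u-\mathbf r_v\|/\sqrt K$. The same holds for $W[i]$.

By (a) and Lemma 1(iii), a block remaining at step $aK/2$ was earlier non-exempt at a step of level at most $q(a/4)+1$. Hence $\|\mathbf x[i]\|\le C$. Thus $b_u\asymp1$ on $[aK/2,n)$. Eq.(4) now gives the norm estimates in (b), and (c) follows, both on this larger range.

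Each block remaining at $u$ was non-exempt at some $v\in[u-\varepsilon K,u]$ with $b_v\le q(v/K)+o(1)$. So (c) gives $H_u\le q(u/K)+o(1)$, which completes (b). Lemma 2 applied to $\Xi$, followed by Markov's inequality, gives (d).

(e) Given the other blocks, $i$ remains at step $u$ exactly when $\Phi[i]$ lies in the set $\mathcal C_i(u)$ of the run without $i$. A union bound gives the first claim. Next, $\exp(-\sum_{i\notin A_u}\lambda_i(u,u+1))$ is the conditional distribution function of the level, evaluated at $b_u$. These sums are therefore independent standard exponentials, and the second claim follows by concentration.

(f) This is Chernoff's bound, by conditional independence.

(g) A detour is described by $t_1,t_2$, the blocks exchanged at $t_1$, and its exemptions. There are $K^{O_L(s/\sigma)}$ descriptions of length $s$. Fix one, and condition on $\mathbf y,\hat\Phi$ and the labels. The *hybrid run* follows the true run to $t_1$, makes the exchange, and then follows the description.

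For $U\subset T_1$ of size $t_2$, restrict both runs to blocks of $U$. The restricted runs, and the resulting sets $\mathcal C_i=\mathcal C_i(t_2)$ and $\tilde{\mathcal C}_i$, depend only on $\Phi[U]$. Let $E_U$ be the event that both are defined, end at $U$, and give $\Theta\ge\Theta_0$. The probability that this description gives a detour with $\Theta\ge\Theta_0$ is at most

$$\sum_UE\Big[\mathbf 1_{E_U}\prod_{i\notin U}\gamma_i(\mathcal C_i\cap\tilde{\mathcal C}_i)\Big]\le\frac{e^{-\Theta_0/2}}2\sum_UE\Big[\mathbf 1_{E_U}\Big(\prod_{i\notin U}\gamma_i(\mathcal C_i)+\prod_{i\notin U}\gamma_i(\tilde{\mathcal C}_i)\Big)\Big].$$

The two terms on the right have expectations at most the probabilities that the true run and the hybrid run end at $U$. Each sums to at most one. A union bound proves (g). □

Call a path *good* if it has properties (a)–(g). This depends only on the environment and the labels. W.h.p. the environment satisfies $\mu(\text{good})\ge1/2$. Sections 4.2–4.4 fix such an environment and concern good paths.

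### 4.2. Regularity of the level

Call $\phi$ *regular* if $\|\phi'(\mathbf r_u-\mathbf r_v)\|\le C\sqrt{|u-v|/K}$ for all steps $u,v\ge aK$ under consideration. While block $i$ remains, irregular $\phi$ have $\gamma_i$-measure at most $K^{-100}$, by (c). In view of (e), such errors are negligible below, and we consider only regular $\phi$.

Fix a reference step $t$. For $\|\phi'\mathbf r_t\|\ge\omega$ and $\mathbf h\in\mathbb R^M$, define

$$S_{\mathbf h}\phi=\phi+\mathbf h\,\xi',\qquad \xi=\phi'\mathbf r_t/\|\phi'\mathbf r_t\|.$$

**Lemma 4.** *If $\|\mathbf h\|=o(K^{-1/2})$, then $S_{\mathbf h}$ is injective and $\gamma_i(S_{\mathbf h}E)\ge K^{-o(1)}\gamma_i(E)-K^{-100}$. If $\|\mathbf r\|\le C\sqrt K$ and $\phi'\mathbf r=\phi'\mathbf r_t+o(1)$, then*

$$\|(S_{\mathbf h}\phi)'\mathbf r\|=\|\phi'\mathbf r\|+(1+o(1))\langle\mathbf h,\mathbf r\rangle.\tag{9}$$

*Proof:* The map preserves $\xi$, so it is injective. Its Jacobian is $(1+\langle\mathbf h,\mathbf r_t\rangle/\|\phi'\mathbf r_t\|)^{d-1}=1+o(1)$. Outside a set of measure $K^{-100}$ we have $\|(\phi-\hat\Phi[i])'\mathbf h\|\le C\|\mathbf h\|/\sqrt K$. There the log-density changes by $O(M\|\mathbf h\|/\sqrt K+M\|\mathbf h\|^2)=o(\ell)$. Eq.(9) follows by differentiating the norm. □

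For $u<v\le t$ define the *ramp*

$$\mathbf e_{u,v}=\frac{\mathbf r_t}{\|\mathbf r_t\|^2}-\frac{\mathbf r_u-\mathbf r_v}{\|\mathbf r_u-\mathbf r_v\|^2},\qquad\|\mathbf e_{u,v}\|\le\frac C{\sqrt{v-u}}.$$

The product $\langle\mathbf e_{u,v},\mathbf r_k\rangle$ is $0$ for $k\le u$, is $1$ for $v\le k\le t$, and lies in $[0,1]$ in between.

Let $\zeta\to0$ slowly enough to dominate $1/\ell$ and the $o(1)$ terms in (b). For $0\le z\le\zeta$, *lowering by $z$* means applying $S_{\mathbf h}$ with $\mathbf h=-z\mathbf e_{t-\zeta K,\,t-\zeta K/2}$. Lemma 4 applies to this map. It raises no score up to step $t$, and it lowers the score at $t$ by exactly $z$.

Fix $\delta>0$ and let $K^{-1}\le X\le K^{-\delta}$. Lowering by multiples of $3X$ gives disjoint images of the following strip inside $\mathcal C_i(t)$. Hence, for $i\notin A_t$,

$$\gamma_i\big\{\phi\in\mathcal C_i(t):\big|\|\phi'\mathbf r_t\|-b_t\big|\le X\big\}\le K^{o(1)}X\,\gamma_i(\mathcal C_i(t)).\tag{10}$$

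Put $\sigma_1=(L+1)\sigma$. Call a window $[t_1,t_2)$ of length $s\ge\ell^2$ *calm* if $b$ varies by at most $X$ on $[t_1-\sigma_1,t_2]$, where $\sqrt{(s+\sigma_1)/K}\le X\le K^{-\delta}$.

Every block is non-exempt at some step of $[t_1-\sigma_1,t_1)$. So a regular $\phi$ that leaves $\mathcal C_i$ during a calm window has score within $CX$ of $b_{t_1}$ at step $t_1$. By Eq.(10), each term of the sum in (e) is $o(1)$. Removing the $s$ selected blocks from that sum gives

$$s/3\le\sum_{i\notin A_{t_2}}\lambda_i(t_1,t_2)\le2s,\qquad\max_{i\notin A_{t_2}}\lambda_i(t_1,t_2)=o(1).\tag{11}$$

**Lemma 5.** *For $u,v\in[2aK,(1-2a)K]$, we have $|b_u-b_v|\le K^{o(1)}\sqrt{(|u-v|+\sigma)/K}$.*

*Proof:* By (c), $H_v\le H_u+C\sqrt{(v-u)/K}$ for $v\ge u$. Also

$$H_{u+\sigma_1}-C\sqrt{\sigma_1/K}\le b_u\le H_u.\tag{12}$$

Indeed, a block violating the left inequality is non-exempt at $\sigma$ or more steps of $[u,u+\sigma_1)$. At each of them it loses to a block whose score exceeded $b_u$ at step $u$. There are fewer than $L$ such blocks, a contradiction.

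It remains to bound falls of $H$. Fix a small $\delta>0$ and put $S_j=K^{1-j\delta}$. We show, for all $j\ge1$ with $S_j\ge\sigma$, that $H$ falls by at most $K^\delta\sqrt{S_j/K}$ in $S_j$ steps. We start on $[3aK/2,n)$, and each of the boundedly many induction steps shortens this range by $o(K)$. The case $j=1$ follows from (b).

Assume the claim for $S=S_j$, and put $s=SK^{-3\delta/4}$ and $X=K^{\delta/4}\sqrt{S/K}$. Suppose that $0\le v-u\le S_{j+1}$ and $H_u-H_v>C_*X$, with $C_*$ a large constant.

Cut $[u-S,u]$ into stretches of length $3s$. On one of them the net fall of $H$ is at most $CX$. By the bound on rises and Eq.(12), its middle third $[t_1,t_2)$ is calm, with parameter $CX$.

For $i\notin A_{t_2}$, regular members of $\mathcal C_i(t_1)\setminus\mathcal C_i(t_2)$ have scores within $CX$ of $b_{t_1}$ throughout this window. Lower them, with reference step $t_2$, by $z=b_{t_1}-(H_u+H_v)/2$. We have $z\le\zeta$ by (b), and $z\ge(C_*/2-C)X$ by the bound on rises. So the images lie in $\mathcal C_i(t_2)$.

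By Lemma 4, Eq.(11) and (f), at least $K^{-o(1)}s$ remaining blocks have score within $CX$ of $(H_u+H_v)/2$ at step $t_2$. By (c), they stay within $CX$ of that value up to step $v$, as long as they remain. None is selected before $u-\sigma_1$, since the level there is at least $H_u-CX$. None remains at $v$. Hence $K^{-o(1)}s\le S_{j+1}+\sigma_1$, contradicting $s=K^{\delta/4}S_{j+1}$.

Since $C_*X\le K^\delta\sqrt{S_{j+1}/K}$, the induction is complete. As $\delta$ is arbitrary, Eq.(12) gives the lemma. □

### 4.3. Separated paths do not merge

**Proposition 1.** *Let $5aK/2\le t_0<t_2\le(1-2a)K$ and $\sigma/2\le t_2-t_0\le K/\sigma$. If two good paths have the same selected set at $t_0$ and at $t_2$, they have the same selected set at some step strictly between.*

*Proof:* Mark the second path by tildes, and suppose that $\Delta_u=|A_u\setminus\tilde A_u|\ge1$ on $(t_0,t_2)$. Choose the largest $t_1\in[t_0,t_2-\sigma/2]$ with $\Delta_{t_1}\le(t_2-t_1)/\sigma$. Put

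$$s=t_2-t_1,\quad s_0=\lfloor s/\sqrt\sigma\rfloor,\quad\Delta=\lceil s_0/\sigma\rceil,\quad J=[t_2-s/2,t_2),\quad J_0=[t_2-s_0,t_2).$$

Then $\Delta_u\ge\Delta$ on $J\setminus J_0$. This follows from maximality if $s_0\ge\sigma/2$, and from $\Delta=1$ otherwise. The second path is a detour on $[t_1,t_2)$, once we drop the exemptions that had no effect. We shall contradict (g).

Use reference step $t_2$, write $\mathcal C_i=\mathcal C_i(t_2)$, and let sums run over $i\notin A_{t_2}$. All windows used below are calm, by Lemma 5.

*Step 1: there are many near misses.* Call $\phi\in\mathcal C_i$ a *near miss* in $J$ if its score exceeds $b_u-z$ at some non-exempt step $u\in J$. Let $\nu_i(z,J)$ be the $\gamma_i(\,\cdot\mid\mathcal C_i)$-measure of these $\phi$. By Eq.(10), it is $o(1)$ for $0\le z\le\sqrt{s/K}$.

For real $z$, replace $b_u$ by $b_u-z$ on $J$ in the definition of $\mathcal C_i$, and let $f_i(z)$ be the $\gamma_i$-measure of the resulting set. By Prékopa's theorem, $\psi_i(z)=\ln(f_i(0)/f_i(z))$ is convex. For the above $z$, it equals $(1+o(1))\nu_i(z,J)$.

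By Lemma 5, there is $X=K^{o(1)}\sqrt{s/K}$ such that every regular $\phi\in\mathcal C_i(t_2-s/2)$ has score at most $b_u+X$ on $J$. So Eq.(11) gives $-\sum_i\psi_i(-X)\ge s/7$. Convexity yields

$$\sum_i\nu_i(z,J)\ge K^{-o(1)}z\sqrt{sK}.\tag{13}$$

Now put $z_0=\ell^{-1}\sqrt{s_0/K}$ and $\mathbf h=2z_0\mathbf e_{t_2-2s_0,\,t_2-s_0}$. The map $S_{\mathbf h}$ sends near misses of depth $z_0$ in $J_0$ into $\mathcal C_i(t_2-2s_0)\setminus\mathcal C_i$. Lemma 4 and Eq.(11) give $\sum_i\nu_i(z_0,J_0)\le K^{o(1)}s_0$. Convexity, now for $J_0$, gives $\sum_i\nu_i(z,J_0)\le K^{o(1)}z\sqrt{s_0K}$ for $z\le z_0$.

Subtract this from Eq.(13), with $z=\sqrt{\Delta/K}/(6\ell)$. We obtain

$$\sum_i\nu_i(z,J\setminus J_0)\ge K^{-o(1)}\sqrt{\Delta s}.\tag{14}$$

*Step 2: a push that only the first path notices.* For $j\in A_{t_2}\setminus A_{t_0}$, put $\mathbf c_j=\Phi'[j]\mathbf r_{t_0}$ and $\mathbf g_j=\mathbf P^\perp[A_{t_0}]\Phi[j]\mathbf c_j/\|\mathbf c_j\|^2$. By (b) and (c), $\|\mathbf c_j\|\asymp1$.

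On either path, during $[t_0,t_2]$, the product of $\mathbf g_j$ with the residual is $1+o(1)$ while $j$ remains and $0$ afterwards. For $v\le t_0$ we have $\langle\mathbf g_j,\mathbf r_v\rangle=1$. The ramp $\mathbf e=\mathbf e_{t_0-\Delta,\,t_0}$ has product $1$ with the residuals of both paths on $[t_0,t_2]$.

Cut $J\setminus J_0$ into intervals of length $\lceil\Delta/2\rceil$. For an interval $I$ starting at $u$, choose four sets of size $\Delta$:

$$B_1\subseteq\tilde A_u\setminus A_u,\quad B_2\subseteq A_u\setminus\tilde A_u,\quad B_3=A_{u+2\Delta}\setminus A_{u+\Delta},\quad B_4=A_u\setminus A_{u-\Delta}.$$

Define

$$\mathbf h_I=\frac1{\ell\sqrt{\Delta K}}\Big(\sum_{B_1}\mathbf g_j-\sum_{B_2}\mathbf g_j+\sum_{B_3}\mathbf g_j-\sum_{B_4}\mathbf g_j-\frac54\Delta\,\mathbf e\Big).$$

Then $\|\mathbf h_I\|\le C/(\ell\sqrt K)$, and this vector has three properties.

1. $\langle\mathbf h_I,\tilde{\mathbf r}_v\rangle<0$ on $[t_1,t_2]$. On the second path, all of $B_2$ remains up to step $u$, and all of $B_1$ is gone from step $u$ on. So the first two sums contribute at most $o(\Delta)$, and the next two at most $\Delta+o(\Delta)$.
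2. $\langle\mathbf h_I,\mathbf r_v\rangle\le0$ for $v\le t_2$ outside $(u-\Delta,u+2\Delta)$, with equality for $v\le t_0-\Delta$. For $v\le t_0$ the four sums cancel. For the other steps the last two sums cancel up to $o(\Delta)$.
3. $\langle\mathbf h_I,\mathbf r_v\rangle\ge\sqrt{\Delta/K}/(5\ell)$ on $I$. There $B_2$ and $B_4$ are gone, while $B_3$ and at least half of $B_1$ remain.

*Step 3: conclusion.* Classify the near misses in Eq.(14) by the first interval $I$ in which they occur. Those outside $\tilde{\mathcal C}_i$ already lie in $\mathcal C_i\setminus\tilde{\mathcal C}_i$.

By Eq.(9) and properties 1–3, $S_{\mathbf h_I}$ sends the others, if regular along both paths, into $\tilde{\mathcal C}_i\setminus\mathcal C_i$. Each image violates a constraint of the first path in $I$, and violates none outside $(u-\Delta,u+2\Delta)$. So the images for different $I$ have bounded overlap.

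By Lemma 4, up to a negligible error,

$$\gamma_i(\mathcal C_i\triangle\tilde{\mathcal C}_i)\ge K^{-o(1)}\nu_i(z,J\setminus J_0)\,\gamma_i(\mathcal C_i).$$

The $i$-th term of $\Theta$ is at least $\ln(1+\gamma_i(\mathcal C_i\triangle\tilde{\mathcal C}_i)/\gamma_i(\mathcal C_i))$. Hence $\Theta\ge K^{-o(1)}\sqrt{\Delta s}\ge K^{-o(1)}s/\sigma^{3/4}$, contradicting (g). □

**Corollary 1.** *Let $5aK/2\le t<u\le(1-2a)K$ and $u-t\le K/\sigma$. Condition on the labels of all periods that begin before $t$. Then every set $A$ satisfies*

$$\mu(\text{good},\ A_u=A\mid\text{these labels})\le2\exp(-(u-t)/\sigma^3).\tag{15}$$

*Proof:* Fix one good path $A^*$ in this event. At the start $v$ of a period inside $[t,u]$, let $i$ be the top remaining block of the random path.

If $i\in A^*_{v+\sigma/2}$, exempting $i$ makes the paths differ throughout the second half of the period. Otherwise, not exempting $i$ makes them differ throughout the first half. Given the earlier labels, this happens with probability at least $\sigma^{-2}$. By Proposition 1, it never happens for a path in the event. There are at least $(u-t)/\sigma-2$ such periods. □

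### 4.4. Steering away from one column

In this subsection each good path may be continued beyond step $n$ in any fixed way that keeps $\|\mathbf r_u\|\ge K^{-3}$.

Call steps in $[2aK,(1-2a)K]$ *middle* steps. Put $\mathbf v(u)=\mathbf r_u/\sqrt K$ at middle steps and $\mathbf v(u)=\mathbf r_u/\|\mathbf r_u\|$ at the earlier and later ones. For an integer $m$ fixed below, put

$$k_j=K\sigma^{-4(3m+j)}\quad(0\le j\le m),\qquad\rho=\sigma^{-28m}.$$

Each path has *test vectors* $\mathbf v_1,\dots,\mathbf v_p$, with $p\le\rho^{-5}$, defined as follows.

- Take $\mathbf v(u)$ on a fixed grid of middle steps with spacing $c\rho^4K$.
- Separately for early and late steps, cut the possible values of $\ln\|\mathbf r_u\|$ into cells of width $\rho^4/2$. For each cell take the first $\mathbf v(u)$ in it, or zero if there is none.

Every $\mathbf v(u)$ is within $\rho^2$ of a test vector of the same kind. For $w\in\mathbb R^p$, write $w_u$ for the weight at middle step $u$, with $w_u=0$ off the grid.

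Fix a constant $C_2\ge1$. Call $w$ *admissible* if $\|w\|_1=1$ and $\sum_uw_uf(u)\ge1$ for some $(C_2/K)$-Lipschitz function $f$ that vanishes outside $(3aK,(1-3a)K)$. Put $\kappa=1/(32C_2)$ and $m=\lceil1/\kappa\rceil$.

**Lemma 6.** *Take $\varepsilon_1$ small in terms of $\kappa,a,d$, and then $\eta$ small. For every admissible $w$ and every $\mathbf Z_0\in\mathbb R^M$,*

$$\mu\Big(\text{good},\ \Big\|\sum_kw_k\mathbf v_k-\mathbf Z_0\Big\|\le2\rho\Big)\le e^{-k_m}.$$

*Proof:* We show that $\mathbf Z=\sum_k w_k\mathbf v_k$ nearly determines one selected set, and then apply Corollary 1.

*Choice of the step.* Choose $[u_e,u_f]\subset[(1-3a)K,(1-2a)K]$ of length $\kappa aK/2$ on which $|w|$ has mass at most $\kappa$. For $3aK-1\le v\le K$, put

$$V(v)=\sum_{v<u\le u_f}(w_u-\kappa|w_u|).$$

Summation by parts in the definition of admissibility gives $\sum_v|\sum_{v<u\le u_f}w_u|\ge K/C_2$. After replacing $(w,\mathbf Z_0)$ by its negative if necessary, $V\ge7\kappa$ at $8\kappa K$ or more points. Also $V\le\kappa$ from $u_e$ on, and $V$ has total variation at most $2$.

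Hence, for a set of heights $\lambda\in[2\kappa,7\kappa)$ of measure at least $3\kappa$, the set $\{V>\lambda\}$ consists of fewer than $m$ intervals. For such $\lambda$, choose $j<m$ so that none of them has length in $[k_{j+1},k_j)$. At least one has length $k_j$ or more. Let $u(\lambda)$ be the last point of the last such interval.

Cut time into cells of length $k_0$. For a cell $\Gamma$, let $\Gamma^+$ be its union with the preceding cell, and put $\beta_\Gamma=\sum_{u\in\Gamma^+}|w_u|+k_0/K$. These numbers sum to at most $4$. So for some $j$ and $\Gamma$, the heights with index $j$ and $u(\lambda)\in\Gamma$ form a set $\mathcal L$ of measure $|\mathcal L|\ge c\beta_\Gamma$.

Put $g=|\mathcal L|\sigma^{-4m}/4$. By averaging, there is $\lambda$ in the upper half of $\mathcal L$, by measure, such that $|V-\lambda|\le g$ at no more than $2k_m$ points of $\Gamma^+$. The set $\mathcal L$ also contains a height at most $\lambda-g$, which controls $V$ beyond $\Gamma$. Put $u_*=u(\lambda)<u_e$ and $t=u_*-k_j+1$. With $O(k_{j+1})$ exceptional points,

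$$V>\lambda+g\ \text{ on }[t,u_*],\qquad V\le\lambda-g\ \text{ after }u_*.\tag{16}$$

*Reading off the set.* Condition on the labels of periods beginning before $t$. Ignore the $K^{1-c}\le k_m$ exceptional blocks of (d), and put $q_*=q((u_e+u_f)/2K)$. For small $\varepsilon_1$, (b) and (d) show that blocks of norm below $q_*$ are not selected in $[t,u_e]$. They also show that the other blocks are selected before $u_f$.

Take $i\notin A_t$ with $\|\mathbf x[i]\|\ge q_*$, and put $c_i(u)=\mathbf x'[i]\Phi'[i]\mathbf r_u/\|\mathbf x[i]\|^2$. This lies in $[1-\kappa,1+\kappa]$ for $t\le u\le\tau_i$ and vanishes afterwards. The late test vectors are orthogonal to $\Phi[i]$, and those up to step $t$ are known. So $\sqrt K\mathbf x'[i]\Phi'[i]\mathbf Z/\|\mathbf x[i]\|^2$ differs by a known quantity from

$$Y_i=\sum_{t<u\le\tau_i}w_uc_i(u)-c_i(t)\sum_{t<u\le u_*}w_u-V(u_*).$$

By (c), replacing $c_i(u)$ by $c_i(t)$ for $u\le\min(\tau_i,u_*)$ costs at most $C\sqrt{k_0/K}\,\beta_\Gamma=o(g)$. Therefore

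$$Y_i\le-V(\tau_i)+o(g)\ \text{ if }\tau_i\le u_*,\qquad Y_i\ge-V(\tau_i)-o(g)\ \text{ if }\tau_i>u_*.$$

By Eq.(16), comparing $Y_i$ with $-\lambda$ decides whether $i\in A_{u_*+1}$, with margin $g/2$ and $O(k_{j+1})$ errors. Replacing $\mathbf Z$ by $\mathbf Z_0$ changes $(Y_i)$ by at most $C\sqrt K\rho$ in norm. As $g\ge c\sigma^{-16m}$, this adds at most $CK\rho^2/g^2\le k_m$ errors.

Thus $A_{u_*+1}$ is one of $K^{O(k_{j+1})}$ sets. By Eq.(15), each has conditional probability at most $2\exp(-\sigma k_{j+1})$. The lemma follows. □

**Proposition 2.** *Fix $\varepsilon_0>0$. For a suitable $C_2$ and small $\eta$, let $\mathcal F$ be any family of good paths with $\mu(\mathcal F)\ge e^{-k_m/4}$, and let $\varphi\sim N(0,I/M)$ be independent of it. With probability at least $1-D^{-2}$, a subfamily of relative measure at least $\exp(-\rho^{-19})$ satisfies*

$$\sqrt K\,|\langle\varphi,\mathbf r_u\rangle|/\|\mathbf r_u\|\le\varepsilon_0\ \text{ on }\mathcal I,\qquad\le2C_1\ \text{ at all steps}.\tag{17}$$

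*Proof:* *Centering.* View $\mathbf V=(\mathbf v_1,\dots,\mathbf v_p)$ as a point of $\mathbb R^{Mp}$. The family lies in a ball of squared radius $Cp$ about $\mathbf m=0$.

Suppose that for some unit vector $\mathbf e$, the paths with $\langle\mathbf V-\mathbf m,\mathbf e\rangle>\rho^5$ have relative measure above $\exp(-\rho^{-3})$. Keep only these, and replace $\mathbf m$ by $\mathbf m+\rho^5\mathbf e$. The squared radius drops by at least $\rho^{10}$.

After at most $C\rho^{-15}$ rounds we reach a family $\mathcal G$, of relative measure at least $\exp(-C\rho^{-18})$, with no such direction. Its center has $\|\mathbf m\|\le C\sqrt p$. For each path, let $P$ be the matrix with columns $P_k=\mathbf v_k-\mathbf m_k$. For every fixed $\mathbf h\in\mathbb R^M$,

$$\max_k|\langle P_k,\mathbf h\rangle|\le\rho^5\|\mathbf h\|\quad\text{outside a fraction }2p\,e^{-\rho^{-3}}\text{ of }\mathcal G.\tag{18}$$

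The admissible vectors have an $\ell_1$-net of precision $c\rho/\sqrt p$ and size $e^{O(p\ell)}$. For small $\eta$ we have $\rho^{-19}=o(k_m)$. So Lemma 6 and Eq.(18) show that all but an $o(1)$ fraction of $\mathcal G$ satisfies

$$\|Pw\|\ge\rho\ \text{ for all admissible }w,\qquad\max_{k,l}|\langle P_k,\mathbf m_l\rangle|\le C\rho^5\sqrt p.\tag{19}$$

*A correction for each path.* Take small constants $\varepsilon$ and then $\delta$. Write $\varphi=\sqrt{1-\delta^2}\,\varphi_1+\delta\varphi_2$ with independent $N(0,I/M)$ vectors, and put $f(u)=\sqrt{(1-\delta^2)K}\,\langle\varphi_1,\mathbf v(u)\rangle$.

By Gaussian tails and Markov's inequality, with probability at least $1-D^{-3}$ the following holds for three quarters of $\mathcal G$: $|f(u)|\le C_1\|\mathbf v(u)\|$ at all steps, and $|f(u)-f(v)|\le C\sqrt{|u-v|/K}$ at middle steps. Fix such a $\varphi_1$. Let $\bar\mu$ be $\mu$ conditioned on those paths of $\mathcal G$ that satisfy these bounds and Eq.(19).

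Let $\chi$ be the piecewise linear cutoff equal to $1$ on $\mathcal I$ and $0$ outside $(3aK,(1-3a)K)$. Let $F\in\mathbb R^p$ equal $\chi f$ on the middle grid and zero elsewhere. Piecewise linear interpolation approximates $\chi f$ within $\varepsilon/2$ by a $(C_\varepsilon/K)$-Lipschitz function that also vanishes outside $(3aK,(1-3a)K)$. Choose $C_2\ge2C_\varepsilon/\varepsilon$. Then $\langle w,F\rangle>\varepsilon\|w\|_1$ implies that $w/\|w\|_1$ is admissible.

Minimize

$$\tfrac12\|Pw\|^2-\langle w,F\rangle+\varepsilon\|w\|_1.$$

By Eq.(19), this is negative only when $\|w\|_1\le C\rho^{-2}$. So there is a minimizer with $\|w\|_1\le C\rho^{-2}$, and $\mathbf h=Pw$ has $\|\mathbf h\|\le C/\rho$. Optimality gives $|F_k-\langle P_k,\mathbf h\rangle|\le\varepsilon$. By Eq.(19), $|\langle\mathbf h,\mathbf m_k\rangle|\le C\rho^{1/2}$. Since the test vectors approximate within $\rho^2$,

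$$|\chi(u)f(u)-\langle\mathbf h,\mathbf v(u)\rangle|\le2\varepsilon\quad\text{at every step}.\tag{20}$$

*Second moment.* Put $\mathbf k=-\mathbf h/(\delta\sqrt K)$ and $\Lambda=\exp(M\langle\varphi_2,\mathbf k\rangle-M\|\mathbf k\|^2/2)$. For two paths, $E\Lambda\tilde\Lambda=\exp(M\langle\mathbf k,\tilde{\mathbf k}\rangle)$. The exponent is always $O(\ell\rho^{-2})$. By Eq.(18), it is $O(\ell\rho^2)$ outside a fraction $O(pe^{-\rho^{-3}})$ of pairs. Hence $\int\Lambda\,d\bar\mu\to1$ in $L^2$.

Under the law with density $\Lambda$, the vector $\varphi_2-\mathbf k$ is $N(0,I/M)$. For small $\delta$, under that law we have w.h.p.

$$\ln\Lambda\le\rho^{-3},\qquad\max_u\delta\sqrt K\,|\langle\varphi_2-\mathbf k,\mathbf v(u)\rangle|\le\varepsilon.\tag{21}$$

So paths violating Eq.(21) contribute $o(1)$ to $E\int\Lambda\,d\bar\mu$. With probability at least $1/2$, the paths satisfying it therefore have $\bar\mu$-measure at least $\frac12e^{-\rho^{-3}}$. By Eq.(20), these paths obey

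$$\big|\sqrt K\langle\varphi,\mathbf v(u)\rangle-(1-\chi(u))f(u)\big|\le3\varepsilon.$$

By isoperimetry, with probability at least $1-D^{-3}$, $\varphi_2$ is within $C_1/\sqrt K$ of a point with this property. For small $\delta$, this changes the left side by at most $\varepsilon$. Since $\|\mathbf v(u)\|\ge c$, a small $\varepsilon$ gives Eq.(17). The total loss of measure is at most $\exp(C\rho^{-18})$. □

### 4.5. Proof of Theorem 1

The search tree grows with $L$, so it suffices to treat $L=\lceil3/\eta\rceil$. Choose $\vartheta<c_d^{-1/2}$ with $\alpha\vartheta^2/2>1-\theta$, and put $\varepsilon_0=\vartheta/(6\sqrt d)$.

Start with all good paths, and impose constraints one at a time in two stages.

1. For each $j\in T_0$, require $G[j]$ from Eq.(8) to be $(\vartheta/6)$-quiet at steps $u<n$.
2. On $\mathcal E$, continue each surviving path greedily in $T$ to step $K$. For each $j\notin T$, require $\Phi[j]$ to be $\vartheta$-quiet.

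Each new block is independent of the current family. Let $\pi_j$ be the fraction of that family which violates its constraint. By Eq.(7),

$$\sum_jE\pi_j\le K\big(D^{-\alpha\vartheta^2/72+o(1)}+D^{-10}\big)+D\big(D^{-\alpha\vartheta^2/2+o(1)}+D^{-10}\big)\le K^{1-c},$$

where $c$ does not depend on $\eta$.

Stop if the measure of the family falls below $e^{-k_m/8}$. Until then, apply Proposition 2 successively to the $d$ columns of each new block. With probability at least $1-d/D$, every constraint retains a fraction at least $\exp(-d\rho^{-19})$. Treating $\pi_j\le1/2$ and $\pi_j>1/2$ separately, we see that it lowers the logarithm of the measure by at most $2d\rho^{-19}\pi_j$.

The constants $C_2,m,\varepsilon_1,c$ were all fixed independently of $\eta$. Choose $\eta$ so small that $\rho^{-19}K^{1-c}=o(k_m)$, in addition to the earlier requirements. By Markov's inequality, the total loss is $o(k_m)$ w.h.p. So the process does not stop, and some path meets every constraint.

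It remains to check that BMMP explores this path. By Eq.(6), no wrong block ever reaches the level. For $j\in T_0$ and $u<n$, Eq.(4) gives $\langle\mathbf z,\mathbf r_u\rangle=(1+o(1))\|\mathbf x[T_0]\|^2$. The norms of blocks in $T_0$ differ by a factor at most two, so Eq.(8) yields

$$\|\Phi'[j]\mathbf r_u\|\le\omega+o(1)+3\max_{k\in T_0}\|G'[k]\mathbf r_u\|\le\tfrac14b_u+\tfrac12b_u+o(1)<b_u.$$

By Lemma 3(a), fewer than $L$ blocks of $T_1$ outrank the selected block. From step $n$ on, the selected block is the best in $T$. Thus the path always selects one of the $L$ highest scores, and BMMP returns $\mathbf x$. □

**Remark 1.** If $L\to\infty$, however slowly, and $L=o(K)$, then Theorems 1 and 2 give the sharp threshold $M\sim2c_dK\ln(D/K)$.

**Remark 2.** For $d=1$, basis pursuit has threshold $2K\ln(N/K)$ [8]. On Gaussian signals, OMP needs more measurements than this when $\theta>1-c_1\approx0.786$. MMP with enough, but boundedly many, branches needs fewer for every $\theta$, by a factor approaching $1/c_1\approx4.7$.

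## 5. Comparison with numerical experiments

The experiments in [1] use the distributions of Section 3 with $N=300$. Their success rate improves from $L=1$ to $L=3$ and then nearly saturates. Theorems 1 and 2 prove an asymptotic form of this behaviour. Bounded branching reduces the required number of measurements by a factor approaching $1-\theta$, and no $L=o(K)$ reduces it further.

The agreement is qualitative. No new experiments were run, and the theorems make no prediction at $N=300$.

## 6. Conclusion

For noiseless Gaussian data with fixed block length and $K=D^{\theta+o(1)}$, boundedly many branches move the threshold of BMMP from $2c_dK\ln D$ to arbitrarily near $2c_dK\ln(D/K)$. This is the best possible among all $L=o(K)$. The gain comes from choosing among many correct paths.

The result concerns measurements only, and the unpruned tree may have exponential size. The constant $L_0$ given by the proof grows as the threshold is approached. It remains open whether $L=2$ already attains the threshold, and whether a pruned search of polynomial size can do so.
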